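# Minimum Neural Weight Norm = Kolmogorov Complexity, to Fourth Order

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits does one unit of weight norm buy? Mușat (2026) showed that the smallest weight norm of a constant-precision looped Transformer computing a function of Kolmogorov complexity $K$ is asymptotic to $K/\log K$. We prove that it equals
$$\frac{K}{\log K-2\log\log K-\log\log\log K+\gamma+o(1)},$$
with an explicit constant $\gamma\approx1.615$. The lower bound describes a network without paying for the order of its coordinates, neurons or heads. The upper bound stores a program in the attention heads, using the fact that assigning a neuron to a head carries information but costs no norm. With a bounded number of heads, already the second term is different. For strings, we also prove that Kolmogorov complexity determines the minimum norm up to an additive $O(\log K/\log\log K)$.

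## 1 Introduction

Weight decay prefers networks of small norm, while universal induction (Solomonoff, 1964) prefers short programs. Mușat (2026) proved that these preferences agree to first order for the Constant-Precision Looped Transformer (CPLT). Let $\nu(f)$ be the least value of $\|\theta\|_p^p/\delta^p$ over CPLTs of precision $\delta$ that compute $f$. His main theorem states that $\nu(f)\sim K(f)/\log K(f)$. Throughout, $\log$ is binary and $\ln$ is natural.

The ratio $K/\nu$ is the number of bits stored per unit of norm. The two reductions of Mușat (2026) place it between $\log K-4\log\log K-O(1)$ and $\log K-\log\log K+O(1)$. This gap is unbounded, and it hides the role of the architecture. We determine the ratio up to a vanishing error, and neither end of the interval is the answer.

Define
$$\Phi(n)=n\log\frac{4n}{e\,\ln n\,\ln\ln n}.$$

**Theorem 1.** *Fix $p\ge1$. Let $f$ be a total computable function or a string, and write $K=K(f)$ and $\nu=\nu(f)$. As $K\to\infty$,*
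$$K=\Phi(\nu)+O\!\left(\frac{\nu}{\log\log\nu}\right).\tag{1}$$
*Equivalently, with $\gamma=\log\dfrac{4}{e(\ln2)^2}$,*
$$\nu=\frac{K}{\log K-2\log\log K-\log\log\log K+\gamma+O(1/\log\log K)}.\tag{2}$$

The new terms come from multi-head attention. Our networks of norm $n$ have residual width about $n/\ln n$ and $\Theta(n/(\ln n\ln\ln n))$ heads, and their neurons have about $\ln\ln n$ weights on average. Much of this shape is forced: every norm minimizer uses $(1+o(1))\,n/\ln n$ residual coordinates and at least $n/(\ln n)^{1+o(1)}$ heads.

The remaining error in (2) could in principle reflect properties of $f$ other than its complexity. For strings, such properties have almost no effect.

**Theorem 2.** *There is a nondecreasing function $g$ such that, for all strings $s$,*
$$\nu(s)=g(K(s))+O\!\left(\frac{\log K(s)}{\log\log K(s)}\right)\qquad(K(s)\to\infty).$$

The first-order equivalence gives such a statement only with error $o(K/\log K)$.

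**Paper Overview.** Section 2 discusses earlier work, and Sections 3 and 4 fix the model. Section 5 turns networks into programs, and Section 6 turns programs into networks. Section 7 combines the two reductions. Section 8 describes the minimizers, and Section 9 proves Theorem 2. The explicit weight constructions are in the appendices.

## 2 Related Work

### 2.1 Weight Norm and Description Length

The closest work is Mușat (2026), whose bounds are the sharpest we know for this problem. We keep his model and use his Turing machine simulator. We also follow his plan of storing a program in a sparsity pattern, reading it back, and running it. His storage is a block of the MLP, whereas ours consists of the attention heads. Jacot (2025) relates ResNet norms to circuit size. Shaw et al. (2026) construct asymptotically optimal description length objectives for Transformers.

### 2.2 Counting up to Symmetry

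The savings from forgetting labels have been studied for graphs (Choi & Szpankowski, 2012) and for feedforward networks (Basu & Varshney, 2018). Our lower bound combines two standard tools: naming vertices by a spanning tree, as is done when counting circuits, and bounding a count by a generating function (Flajolet & Sedgewick, 2009). Refining first-order complexity bounds has a long tradition for Boolean circuits; see Lozhkin (2022).

### 2.3 Axioms for Kolmogorov Complexity

Shen (1982) characterized plain complexity by semicomputability, non-increase under computable maps, and counting conditions; see also Taveneaux (2011). The proof of Theorem 2 adapts his enumeration argument. What we add is the required closure property for the weight norm.

## 3 Constant-Precision Looped Transformer

We recall the model of Mușat (2026). Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$, a radius $R\ge1$, a bound $M\ge1$, and a precision $\delta$ with $\delta^{-1}\in\mathbb N$. Weights lie in $\mathcal Q=\delta\mathbb Z\cap[-M,M]$, and activations are exact rationals. The residual width, the MLP width, the number of heads and their dimensions are arbitrary.

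**Input.** The string $\mathtt{BOS}\,s\,\mathtt{EOS}$ is embedded token by token into vectors $X_0,\dots,X_{|s|+1}$.

**Iteration.** A head with weights $\mathbf K,\mathbf Q,\mathbf V,\mathbf O,\mathbf P$ scores key position $i$ for query position $j$ by
$$(\mathbf KX_i)^\top(\mathbf QX_j)+\mathrm{pos}(i-j).$$
The bias $\mathrm{pos}$ is given by $\mathbf P\in\mathcal Q^{2R+1}$ on $[-R,R]$ and vanishes elsewhere. The head adds to $X_j$ the average of $\mathbf{OV}X_i$ over the keys of maximal score. All heads act in parallel. Next, the MLP adds $\mathbf W_{\rm out}\,\sigma(\mathbf W_{\rm in}X_j)$ to each $X_j$, where $\sigma$ is the ReLU. Finally, the embedding of a token $\mathtt{EXT}$ is appended.

**Output.** After each iteration, learned linear forms $\mathtt{emit}$, $\mathtt{halt}$ and $(\mathtt{score}_a)_{a\in\Sigma}$ are evaluated at $X_0$. If $\mathtt{emit}>0$, the first symbol of maximal score is emitted. If $\mathtt{halt}>0$, the run then ends, and the emitted symbols form the output.

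## 4 Formal Definitions

The *cost* of a CPLT with weights $\theta$ is $\|\theta\|_p^p/\delta^p$. A weight $\pm\delta$ costs one. Since $p\ge1$, the cost is at least $\sum_i|\theta_i/\delta|$. We write $\nu(f)$ for the least cost of computing $f$, and $\nu(s)$ for the least cost of producing $s$ from the empty input.

The complexity $K$ is the length of a shortest program on a fixed optimal prefix-free machine $U$. Implied constants may depend on $U,\Sigma,R,M,\delta,p$.

A *neuron* is a pair of vectors indexed by the residual coordinates. There are three kinds:

- An *MLP neuron* is a row of $\mathbf W_{\rm in}$ with the matching column of $\mathbf W_{\rm out}$.
- A *value neuron* is a row of $\mathbf V$ with the matching column of $\mathbf O$.
- A *score neuron* is a row of $\mathbf K$ with the matching row of $\mathbf Q$.

A head acts only through $\mathbf P$, $\mathbf K^\top\mathbf Q$ and $\mathbf{OV}$. It is therefore determined by $\mathbf P$, its multiset of score neurons, and its multiset of value neurons. Conversely, any such triple defines a head after padding with zeros.

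Consider the directed graph whose vertices are a root, the residual coordinates, and the MLP and value neurons. The root points to the coordinates that have a nonzero embedding weight. A coordinate points to the neurons that read it with nonzero weight, and a neuron points to the coordinates that it writes with nonzero weight. A coordinate is *live* if it is reachable from the root. The *live width* is the number of live coordinates.

A neuron that writes to a non-live coordinate reads only non-live coordinates. By induction, all non-live coordinates stay zero, so they can be deleted. A network that halts on some input has live width at least one.

## 5 Programs from Weights

We first define a code in which residual coordinates receive their names for free. Fix $d\ge1$.

A *neuron record* is a triple $(\text{tag},v,v')\ne(\text{none},0,0)$, where $\text{tag}\in\{\text{none},1,\dots,d\}$ and $v,v'\in\mathbb Z^d$. A *head record* is a triple other than $(0,\emptyset,\emptyset)$, consisting of a vector in $\mathbb Z^{2R+1}$ and two finite multisets of neuron records. A *code* consists of:

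1. an ordered rooted tree with at most $2d$ edges, each labeled by a weight and a token;
2. a list of $2|\Sigma|+5$ vectors in $\mathbb Z^d$;
3. a finite multiset of neuron records;
4. a finite multiset of head records.

The *mass* of a code is the sum of the absolute values of all vector entries in items 2–4. Let $\tau$ be its number of tagged neuron records. Both are counted with multiplicity. Let $A(n,d,h)$ be the set of codes that have at most $h$ head records and satisfy
$$\tau\le d,\qquad \text{mass}+\tau\le n-d.$$
Every record contributes at least one to $\text{mass}+\tau$. Hence this set is finite and can be listed from $(n,d,\min\{h,n\})$.

**Lemma 3 (Tree Code).** *Every CPLT with cost at most $n$, live width $d\ge1$ and $h$ heads has a code in $A(n,d,h)$ from which a fixed algorithm builds an equivalent CPLT.*

*Proof.* Delete the non-live coordinates. In the graph of Section 4, choose a directed tree from the root that contains all $d$ coordinates and has no neuron as a leaf. Each of its $\tau$ neurons has a child, so $\tau\le d$. Order the tree arbitrarily. In preorder, rename the coordinates $1,\dots,d$ and tag the tree neurons $1,\dots,\tau$.

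The $d+\tau$ edges correspond to distinct nonzero weights. Label each edge by its weight and, for an edge at the root, by the token of that embedding weight. Use a fixed token on the other edges. Then set these weights to zero in the network, and divide all remaining weights by $\delta$. Their mass is at most $n-d-\tau$.

The embeddings and readouts give item 2, the MLP gives item 3, and the heads give item 4. We omit untagged zero neurons and heads equal to $(0,\emptyset,\emptyset)$.

In the tree, the coordinates are the vertices at odd depth. The tree therefore determines all names and tags, and each erased weight can be put back. This recovers the network up to zero neurons, zero heads, and the order of neurons and heads. ∎

**Proposition 4 (CPLT → Program).** *Let $n$ be a large integer and $L=\ln n$. Every CPLT with cost at most $n$, live width $d\ge1$ and $h$ heads is simulated by a program $\pi$ such that, for all $1\le x\le L$,*
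$$|\pi|\ln2\le n\ln\frac{2n}{exL}-n\psi(\rho)+O\!\left(\frac{n\ln L}{L}+\min\left\{(h+1)e^{2x},\ \exp(8e^{2x})\right\}\right).\tag{3}$$
*Here $\psi(\rho)=\rho-1-\ln\rho\ge0$ and $\rho=\frac1n(L-5\ln L)\max\{d+x,\,n/L^2\}$. In particular,*
$$|\pi|\le\Phi(n)+O(n/\log\log n).\tag{4}$$

*Proof.* The program specifies $n$, $d$, $\min\{h,n\}$ and an index into $A=A(n,d,h)$. Its length is $\log|A|+O(\log n)$, so it suffices to bound $|A|$.

*Part I, Counting Codes.* Put $z=x/(2d+2x)\le1/2$. Give every vector, record, multiset and code the *value* $z^{\text{mass}}(z/x)^{\tau}$. Values multiply when parts are assembled, and each record has value at most $1/2$.

The vectors in $\mathbb Z^d$ have total value
$$\left(1+\frac{2z}{1-z}\right)^d\le\left(1+\frac xd\right)^d\le e^x.$$
So the neuron records have total value at most $(1+dz/x)e^{2x}\le2e^{2x}$.

For objects with values $w_i\le1/2$, the finite multisets have total value $\prod_i(1-w_i)^{-1}\le\exp(2\sum_iw_i)$. Thus the multisets of neuron records have total value at most $\exp(4e^{2x})$. The head records, together with $(0,\emptyset,\emptyset)$, have total value at most
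$$Y=3^{2R+1}\exp(8e^{2x}).$$
Multisets of at most $h$ head records have total value at most $e^{2Y}$. Padding them to lists of length $h$ also gives the bound $Y^h$.

There are at most $C_0^d$ trees, for a constant $C_0$. Writing $E$ for the minimum in (3), we conclude that $A$ has total value at most $C_0^de^{O(E)}$. Each member of $A$ has value at least $z^{n-d}x^{-d}$. Therefore
$$\ln|A|\le n\ln\frac2x+(n-d)\ln(d+x)+d\ln(C_0x^2)+O(E).\tag{5}$$

*Part II, Optimizing the Width.* Let $y=\max\{d+x,n/L^2\}$ and $\lambda=L-5\ln L$, so that $\rho=y\lambda/n$. For large $n$, we have
$$d\le n,\qquad \ln y\ge L-2\ln L,\qquad \ln(C_0x^2)\le3\ln L,\qquad d\ge y-L-n/L^2.$$
The two middle terms of (5) thus sum to at most
$$n\ln y-d\lambda\le n\ln y-y\lambda+O(n/L)=n\ln\frac{n}{e\lambda}-n\psi(\rho)+O(n/L).$$
Since $\ln\lambda=\ln L+O(\ln L/L)$, this proves (3).

For (4), choose $e^{2x}=L/16$. Then $E\le\sqrt n$, and $\ln(2/x)=\ln(4/\ln L)+O(1/\ln L)$. ∎

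## 6 Weights from Programs

To match (4), a network must have about $n/\ln n$ residual coordinates. One extra weight per coordinate would then lose $\Theta(n)$ bits and change the constant $\gamma$. The weights used for addressing must therefore store information too. In contrast, we can afford a constant number of extra weights per head.

### 6.1 Encoding Strings in Attention Heads

Index the standard basis of $\mathbb R^d$ as $(\mathbf e_a)_{a\in\mathbb Z_d}$.

**Definition (Memory).** A *memory* of size $(d,H)$ is a list $(B_h,C_h)_{h=1}^{2H}$ of $d\times d$ matrices over $\{0,\pm1\}$ with two properties.

- **(M1)** For each $a$, some $g\le H$ has $C_g\mathbf e_a=\mathbf e_{a+1}$, and every other $g'\le H$ has $C_{g'}\mathbf e_a=0$.
- **(M2)** Each $\mathbf e_a$ is a column of some $B_h$.

Write each matrix as a sum of outer products of vectors over $\{0,\pm1\}$. The *price* of the memory is the least possible total number of nonzero entries in these vectors.

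The matrices $\delta^2B_h$ and $\delta^2C_h$ will be the score and value maps of head $h$ on a block of $d$ coordinates. We first show that there are many cheap memories.

**Proposition 5 (String → Memory).** *Let $k$ be a large integer and $L=\ln k$. There is a family $\mathcal F_k$ of memories of a common size $(d,H)$, with $d\le k$ and $H=O(k/(L\ln L))$. It can be listed from $O(\log k)$ bits, every member has price at most $k+4k/L+O(L^2)$, and*
$$\ln|\mathcal F_k|\ge\Phi(k)\ln2+4k-O(k/\ln L).$$

*Proof.* Set
$$d=\lceil k/L\rceil,\qquad r=\lceil L\rceil,\qquad m=\left\lceil\tfrac12r\ln r\right\rceil,\qquad H=\left\lceil\frac{k}{4m}\right\rceil.$$
These four integers determine the family. For large $k$ we have $r\le m\le d$ and $m^2=o(d)$.

*Part I, Address Heads.* Choose any map $\eta:\mathbb Z_d\to[H]$ and any injection $a\mapsto(\beta(a),\zeta(a))$ from $\mathbb Z_d$ to $\mathbb Z_d\times[H]$. For $g\le H$, define
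$$C_g=\sum_{a:\,\eta(a)=g}\mathbf e_{a+1}\mathbf e_a^\top,\qquad B_g=\sum_{a:\,\zeta(a)=g}\mathbf e_a\mathbf e_{\beta(a)}^\top.$$
Property (M1) is immediate. Injectivity gives $B_{\zeta(a)}\mathbf e_{\beta(a)}=\mathbf e_a$, which is (M2). These matrices contribute at most $4d$ to the price.

Distinct choices give distinct lists of matrices, and there are at least $H^d(dH-d)^d$ choices. Both $\ln d$ and $\ln H$ equal $L-O(\ln L)$. The natural logarithm of the number of choices is therefore at least
$$3k-O(k\ln L/L).\tag{6}$$

*Part II, Data Heads.* Let $\mathcal X$ consist of the $d\times r$ matrices over $\{0,\pm1\}$ with exactly $m$ nonzero entries, at most one in each row and at least one in each column. Let each of the remaining $2H$ matrices be any product $XY^\top$ with $X,Y\in\mathcal X$. Such a product has entries in $\{0,\pm1\}$. Together, these matrices contribute at most $4Hm\le k+4m$ to the price.

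There are at least $r!\,r^{m-r}\ge r^me^{-r}$ surjections from $[m]$ to $[r]$. Using $\binom dm\ge(d-m)^m/m!$ and $m!\le em(m/e)^m$, we get
$$\ln|\mathcal X|\ge\ln\left[\binom dm2^mr^me^{-r}\right]\ge m\ln\frac{2erd}{m}-O(r).$$

The support of $XY^\top$ consists of $r$ nonempty rectangles with disjoint row sets and disjoint column sets. The entries in each rectangle determine the corresponding columns of $X$ and $Y$ up to a common sign. So each product arises from at most $2^rr!$ pairs. Since $r\ln r\le2m\le r\ln r+2$, the natural logarithm of the number of products is at least
$$2m\ln\frac{2erd}{m}-r\ln r-O(r)\ge2m\ln\frac{4d}{\ln r}-O(r).$$
Over all $2H$ matrices, this gives at least
$$k\ln\frac{4k}{L\ln L}-O\!\left(\frac{k}{\ln L}\right)=\Phi(k)\ln2+k-O\!\left(\frac{k}{\ln L}\right).$$
Adding (6) completes the proof. ∎

### 6.2 Encoding Programs in Attention Heads

A network can read an entire memory with no further weights per coordinate or per neuron.

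**Proposition 6 (Memory → CPLT).** *Fix an algorithm $D$. Let $\mu$ be a memory of size $(d,H)$ and price $w$, and let $\kappa$ be a binary string that begins with a self-delimiting encoding of $(d,H)$. Some CPLT with $2H+3$ heads and cost at most $w+O_D(H+|\kappa|)$ computes $s\mapsto D(s,\kappa,\mu)$.*

The proof is in Appendix A. The network uses (M1) to produce basis vectors in unused context positions. It learns the entries of $B_h$ by observing how they break ties in the attention scores. By (M2), the score matrices can then be used to read the entries of $C_h$.

**Proposition 7 (Program → CPLT).** *There is a constant $C$ such that every sufficiently long program $\pi$ is simulated by a CPLT of cost at most $n$, for some $n$ with*
$$\Phi(n)-Cn/\log\log n\le|\pi|.$$

*Proof.* Fix a large $k_0$, and take the least $k\ge k_0$ with $\log|\mathcal F_k|\ge|\pi|+1$. For long programs, $k>k_0$. If $\pi$ is the $I$-th binary string in length-lexicographic order, let $\mu$ be the $I$-th member of $\mathcal F_k$. Let $\kappa$ encode $(d,H,r,m)$. The algorithm $D$ lists $\mathcal F_k$, finds the index of $\mu$, recovers $\pi$, and runs it on the input.

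By Propositions 5 and 6, there is a constant $C_1$ such that the cost is at most
$$n_k=k+\frac{4k}{\ln k}+\frac{C_1k}{\ln k\,\ln\ln k}.$$
Since $\Phi'(n)\ln2=\ln n+O(\ln\ln n)$, we have $\Phi(n_k)\ln2=\Phi(k)\ln2+4k+O(k/\ln\ln k)$. Proposition 5 thus gives, for all large $k$,
$$\log|\mathcal F_k|\ge\Phi(n_k)-O(n_k/\log\log n_k).$$
By minimality, $|\pi|+1>\log|\mathcal F_{k-1}|$. Also $\Phi(n_k)-\Phi(n_{k-1})=O(\log k)$. Hence $n=n_k$ has the required property. ∎

## 7 Expansion of Neural Complexity in Kolmogorov Complexity

*Proof of Theorem 1.* The argument is the same for functions and strings. By Lemma 3, only finitely many of either have cost below a given bound, so $\nu\to\infty$ as $K\to\infty$.

Applying (4) with $n=\lceil\nu\rceil$ gives $K\le\Phi(\nu)+O(\nu/\log\log\nu)$. Conversely, apply Proposition 7 to a shortest program. The function $\Phi(n)-Cn/\log\log n$ is eventually increasing and $\nu\le n$, so $\Phi(\nu)-C\nu/\log\log\nu\le K$. This proves (1).

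Dividing by $\nu$ gives
$$\frac K\nu=\log\frac{4\nu}{e\ln\nu\,\ln\ln\nu}+O\!\left(\frac1{\log\log\nu}\right).\tag{7}$$
In particular, $K/\nu=\log K+O(\log\log K)$. So, up to factors $1+O(1/\log\log K)$, the quantities $\nu$, $\ln\nu$ and $\ln\ln\nu$ equal $K/\log K$, $\ln2\cdot\log K$ and $\ln2\cdot\log\log K$, respectively. Substituting these into the right side of (7) gives (2). ∎

## 8 The Shape of Norm Minimizers

Because the lower bound is tight, its slack terms constrain every minimizer.

**Proposition 8.** *As $K(f)\to\infty$, every CPLT that computes $f$ at cost $\nu=\nu(f)$ has live width $(1+o(1))\,\nu/\ln\nu$ and at least $\nu/(\ln\nu)^{1+o(1)}$ heads.*

*Proof.* Let $n=\lceil\nu\rceil$ and $L=\ln n$. Comparing (1) with (3) at $e^{2x}=L/16$ gives $\psi(\rho)=O(1/\ln L)$. Hence $\rho\to1$, which forces $d\sim n/L$.

Now fix $\epsilon>0$ and suppose that $h\le n/L^{1+2\epsilon}$. Taking $e^{2x}=L^{1+\epsilon}$ in (3) gives $K(f)\le\Phi(n)-n\log(1+\epsilon)+o(n)$. For large $n$, this contradicts (1). ∎

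Let $\nu_h(f)$ be the least cost of computing $f$ with at most $h$ heads.

**Proposition 9.** *For every fixed $h\ge5$, as $K=K(f)\to\infty$,*
$$\nu_h(f)=\frac{K}{\log K-3\log\log K+O_h(1)}.$$

*Proof.* Taking $e^{2x}=n/L$ in (3) gives $K\le\nu_h\log(\nu_h/\ln^2\nu_h)+O_h(\nu_h)$.

For the converse, use memories with $H=1$ and $d=\lceil k/\ln k\rceil$. Let $B_1$ be the identity, $C_1$ the cyclic shift, $C_2=0$, and $B_2$ any binary matrix with $k$ ones. Writing $B_2$ row by row shows that the price is at most $k+5d$. The number of these memories is $\binom{d^2}{k}\ge(k/\ln^2k)^k$.

As in Proposition 7, every program of length at most $k\log(k/\ln^2k)-1$ can thus be run with five heads at cost $k+O(k/\ln k)$. Choosing the least sufficient $k$ yields $K\ge\nu_h\log(\nu_h/\ln^2\nu_h)-O(\nu_h)$. Inverting as in Section 7 finishes the proof. ∎

## 9 Equivalence up to an Additive Error

Theorem 2 rests on the fact that computable post-processing has constant cost.

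**Lemma 10 (Composition).** *For every partial computable $\varphi:\Sigma^*\times\Sigma^*\to\Sigma^*$, whenever $\varphi(s_1,s_2)$ is defined,*
$$\nu(\varphi(s_1,s_2))\le\nu(s_1)+\nu(s_2)+O_\varphi(1).$$

The proof is in Appendix B.

*Proof of Theorem 2.* Define $g(k)=\max\{\nu(s'):K(s')\le k\}$, with $\max\emptyset=0$. Then $g$ is nondecreasing and $\nu(s)\le g(K(s))$. Put $n=\lceil\nu(s)\rceil$. By Theorem 1, $\log n\sim\log K(s)$. It remains to show that
$$K(s')\le K(s)\quad\Longrightarrow\quad\nu(s')\le n+O(\log n/\log\log n).$$

Since $p$ need not be computable, round the cost of each weight in $\mathcal Q$ down to a multiple of $1/n$. Let $S$ be the set of outputs, on the empty input, of networks with rounded cost at most $n$. Then $s\in S$. Such a network has at most $n$ nonzero weights, so every member of $S$ has $\nu\le n+1$. The set $S$ can be enumerated without repetition from $n$ and the table of rounded costs, which together take $O(\log n)$ bits.

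Let $b=\lfloor\log|S|\rfloor$. By (4), $b=O(n\log n)$. Describing $s$ by its index in the enumeration gives $K(s)\le b+O(\log n)$.

Suppose that $K(s')\le K(s)$. The length-lexicographic index of a shortest program for $s'$ can then be written as $i+2^bj$, with $0\le i<2^b$ and $0\le j\le n^{O(1)}$. Let $s_1$ be the $(i+1)$-th string enumerated in $S$. Let $s_2$ encode $n$, the rounded costs, $b$ and $j$.

One fixed algorithm computes $s'$ from $(s_1,s_2)$. It enumerates $S$ until $s_1$ appears, recovers $i$, and runs the program with index $i+2^bj$. We have $\nu(s_1)\le n+1$. Since $K(s_2)=O(\log n)$, Theorem 1 gives $\nu(s_2)=O(\log n/\log\log n)$. Lemma 10 completes the proof. ∎

## 10 Discussion

After scaling by $\delta^p$, none of the four terms in (2) depends on the precision, the exponent $p$, the weight range or the alphabet. They do depend on the architecture: by Proposition 9, bounding the number of heads loses about $\log\log K$ bits per unit of norm. Since (4) bounds the length of a prefix code, it can also replace the longer description length in the generalization bounds of Mușat (2026).

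## Limitations & Future Work

Our reader relies on the exact arithmetic and hard attention of the model, because it detects the signs of exponentially small scores. We do not know the corresponding expansion for rounded activations or softmax attention. Theorem 2 is proved only for strings, and its function $g$ is known explicitly only to the accuracy of Theorem 1. All results concern global minimizers, and we make no claim about what training finds.

## References

- Basu, S. and Varshney, L. R. Universal and succinct source coding of deep neural networks. arXiv:1804.02800, 2018.
- Choi, Y. and Szpankowski, W. Compression of graphical structures: Fundamental limits, algorithms, and experiments. *IEEE Transactions on Information Theory*, 58(2), 2012.
- Flajolet, P. and Sedgewick, R. *Analytic Combinatorics*. Cambridge University Press, 2009.
- Jacot, A. Deep learning as a convex paradigm of computation: Minimizing circuit size with ResNets. Preprint, 2025.
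- Lozhkin, S. A. Refined bounds on Shannon's function for complexity of circuits of functional elements. *Moscow University Mathematics Bulletin*, 77(3):144–153, 2022.
- Mușat, T. Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878, 2026.
- Shaw, P., Cohan, J., Eisenstein, J., and Toutanova, K. Bridging Kolmogorov complexity and deep learning: Asymptotically optimal description length objectives for Transformers. 2026.
- Shen, A. Axiomatic description of the entropy notion for finite objects (in Russian). *VIII All-USSR Conference on Logic and Methodology of Science*, Vilnius, 1982.
- Solomonoff, R. J. A formal theory of inductive inference. *Information and Control*, 7, 1964.
- Taveneaux, A. Towards an axiomatic system for Kolmogorov complexity. arXiv:1102.0686, 2011.

## A A looped transformer that reads its own attention heads

We prove Proposition 6. We start from the following construction.

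**Simulator (Mușat, 2026, Appendix B).** *Consider a Turing machine with state set $Q$, tape alphabet $\Gamma$, and a one-sided tape that initially holds $\vdash s\,\square\square\cdots$. It starts at cell $0$, preserves the marker $\vdash$, and may emit a symbol or halt at each transition. There is a CPLT with three heads and $O(|Q||\Gamma|)$ nonzero weights, all $\pm1$, that performs one transition per iteration and has the same output. Position $j$ represents cell $j$. Its coordinates include:*

- *a constant $u=1$;*
- *indicators $\mathrm{fst}$ and $\mathrm{lst}$ of the first and last positions;*
- *the one-hot tape symbol $(v_a)_{a\in\Gamma}$;*
- *state bits $(s_q)_{q\in Q}$, which are one-hot at the scanned cell and zero elsewhere.*

*Each iteration maps the encoding of a configuration to the encoding of its successor.*

MLP neurons act additively. So if additional neurons replace the one-hot symbol of a cell that is not being scanned, the simulation continues correctly on the modified tape. Below, bounded integer coefficients are implemented by repeating neurons or by using copies of $u$.

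### A.1 State and explicit weights

Our machine has special tape symbols $\mathsf S,\mathsf T_0,\mathsf T_1,\mathsf T_2$ and a fixed number of *probe states*. It enters a probe state only at cell $0$, and it leaves that state at the next transition. In a probe state, the tape contains either no special symbols, or exactly one $\mathsf S$ and one $\mathsf T_0$. Let $\phi$ be the sum of the bits $s_q$ over the probe states.

We add a data vector $\mathbf x\in\mathbb R^d$, a selector $(c_1,\dots,c_{2H})$, and an answer coordinate $y$. The embedding of $\mathtt{BOS}$ sets $c_1=1$, and that of $\mathtt{EOS}$ sets $\mathbf x=\mathbf e_0$. All other new embedding weights are zero. We call the $\mathtt{EOS}$ cell the *seed*. Between iterations, we maintain the following invariant.

> At position $0$, the data vector is zero and the selector is one-hot. Elsewhere the selector is zero. At every position, $y=0$ and $\|\mathbf x\|_1\le1$.

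**Attention.** For each $h\le2H$, add a head without positional bias. Turn the outer products in the cheapest expressions for $B_h$ and $C_h$ into score and value neurons, multiplying every vector by $\delta$. Over all heads, this costs exactly $w$. With $O(1)$ more weights per head, make the score of key $i$ for query $j$ equal to
$$\delta^2\mathbf x_i^\top B_h\mathbf x_j+3\,(3\,\mathrm{fst}_i-c_{h,i}-\phi_i)\,u_j+3\,v_{\mathsf S,i}\,v_{\mathsf T_0,j}.$$
The value of key $i$ consists of $\delta^2C_h\mathbf x_i$, added to $\mathbf x_j$, and $2v_{\mathsf S,i}$, added to $y_j$.

**The MLP.** For each $h$, the neuron $\sigma(c_h+\phi-u)$ is subtracted from $c_h$ and added to $c_{h+1}$, cyclically. Thus every probe advances the selector. A constant number of further neurons perform the updates
$$\begin{aligned}
v_{\mathsf T_0}&\mathrel{-}=\sigma(y)-\sigma(y-u),&\qquad v_{\mathsf T_1}&\mathrel{+}=\sigma(y)-2\sigma(y-u),\\
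v_{\mathsf T_2}&\mathrel{+}=\sigma(y-u),&\qquad y&\mathrel{-}=\sigma(y).
\end{aligned}$$
They do nothing where $y=0$. At a cell holding $\mathsf T_0$ with $y\in\{1,2\}$, they replace the symbol by $\mathsf T_y$ and clear $y$.

### A.2 The probe operation

By the invariant, the first term of the score lies in $[-1,1]$, and it vanishes for key $0$. So key $0$ scores $3$ if head $h$ is selected and the machine is in a probe state. Otherwise it scores at least $6$.

A key $i\ge1$ scores at most $1$, unless cell $i$ holds $\mathsf S$ and the query cell $j$ holds $\mathsf T_0$. In that case it scores $3+\delta^2\mathbf x_i^\top B_h\mathbf x_j\le4$.

Hence every new head at every query attends only to key $0$, whose value is zero, with one exception. During a probe, the selected head at the $\mathsf T_0$ cell $j$ gives the $\mathsf S$ cell $i$ the attention weight
$$\omega=\tfrac12\left(1+\operatorname{sign}(\mathbf x_i^\top B_h\mathbf x_j)\right)\in\{0,\tfrac12,1\},$$
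and it gives the remaining weight to key $0$. Then $y_j=2\omega$, and the MLP records this number on the tape.

The machine can therefore perform the following operation, for any $h\le2H$ and any distinct cells $i,j\ge1$.

> $\mathrm{Probe}(h,i,j)$: return $\operatorname{sign}(\mathbf x_i^\top B_h\mathbf x_j)$, and add $\omega\delta^2C_h\mathbf x_i$ to $\mathbf x_j$.

To do so, it first probes without special symbols until the selector, which it tracks, reaches $h$. It then writes $\mathsf S$ at the *source* $i$ and $\mathsf T_0$ at the *target* $j$, keeping the two overwritten symbols in its finite control. It walks to cell $0$, probes, reads the answer, and restores both symbols. Ordinary tape operations never change the data vectors.

These operations preserve every part of the invariant except possibly the bound $\|\mathbf x\|_1\le1$, which we check below.

### A.3 Why the reader works

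Call a cell *fresh* if it is neither cell $0$ nor the seed and has never been a target. Fresh cells have data vector zero, and the machine can always reach another one.

**Producing basis vectors.** Suppose that $\mathbf x_i=\alpha\mathbf e_a$ with $0<\alpha\le1$, and let $j$ be fresh. Run $\mathrm{Probe}(g,i,j)$ for $g=1,\dots,H$. By (M1), exactly one of these probes has $C_g\mathbf x_i\ne0$. When it occurs, $\mathbf x_j$ is still zero, so $\omega=1/2$. The result is
$$\mathbf x_j=\tfrac12\delta^2\alpha\,\mathbf e_{a+1}.$$
For $0\le a<d$, repeat this step $d+a$ times, starting from the seed. This produces a new cell holding $\alpha'\mathbf e_a$ with $0<\alpha'\le2^{-d}$. We call it a *copy* of $\mathbf e_a$. Each measurement below uses new copies.

**Reading $B_h$.** Probe head $h$ with a copy of $\mathbf e_a$ as source and a copy of $\mathbf e_b$ as target. The answer is the sign of $(B_h)_{ab}$, which equals that entry. Afterwards, the target has $\ell_1$ norm at most $(1+d)2^{-d}\le1$. In this way the machine learns all the matrices $B_h$.

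**Reading $C_h$.** To learn $(C_h)_{ab}$, probe head $h$ with a copy of $\mathbf e_b$ as source and a fresh target $j$. Now $\mathbf x_j$ is a positive multiple of $C_h\mathbf e_b$, with $\ell_1$ norm at most $d2^{-d-1}$.

By (M2), the machine can find $g$ and $b'$ with $B_g\mathbf e_{b'}=\mathbf e_a$. It probes head $g$ with source $j$ and a copy of $\mathbf e_{b'}$ as target. The answer is
$$\operatorname{sign}\left((C_h\mathbf e_b)^\top B_g\mathbf e_{b'}\right)=(C_h)_{ab}.$$
Afterwards, the target has $\ell_1$ norm at most $(1+d^2/2)2^{-d}\le1$. So the invariant holds throughout.

**The full machine.** The machine marks the seed, which is the first blank cell, and writes $\kappa$ after the input. This takes $O(|\kappa|)$ states, none of them probe states. The rest of the machine depends only on $D$. It reads $\mu$ as above without emitting anything, computes $D(s,\kappa,\mu)$, emits the result, and halts.

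**Parameter cost.** The stored neurons cost $w$. The selector and the control weights cost $O_D(H)$, and the simulator costs $O_D(|\kappa|)$. There are $2H+3$ heads. ∎

## B A looped transformer that post-processes two networks

We prove Lemma 10. Take cheapest networks for $s_1$ and $s_2$, and the simulator of a fixed machine described below. Place all three side by side, with disjoint coordinates, neurons and heads. Only the simulator is connected to the external readout. On the empty input, each of the two networks evolves exactly as it would alone, and it keeps running after its own halting step.

Let $\xi_1,\dots,\xi_J$ list the following linear forms for both networks: $\mathtt{emit}$, $\mathtt{halt}$, and $\mathtt{score}_a-\mathtt{score}_b$ for all ordered pairs $a\ne b$. The number $J$ is constant. Let $\xi^{(t)}$ be their values at position $0$ after iteration $t$. Let $\beta^{(t)}\in\{0,1\}^J$ record which of these values are positive. The strings $s_1$ and $s_2$ can be computed by reading $\beta^{(1)},\beta^{(2)},\dots$ until both networks have signaled halting.

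We write these patterns on the tape using five new blocks $y,y',w,b,b'$ of $J$ coordinates each, all initially zero. The identity $a=\sigma(a)-\sigma(-a)$ lets the MLP copy or clear a coordinate of either sign. The following three stages run in parallel as a pipeline.

**Fetching the readouts (iteration $t+1$).** A head with scores $\mathrm{fst}_i\,u_j$ attends to position $0$. Its value rows are the former readout vectors, each used once, so their cost is unchanged. With $O(1)$ output weights it writes $\xi^{(t)}$ into $y$. The MLP overwrites $y'$ with $y$ and clears $y$.

**Taking signs (iteration $t+2$).** For each $\alpha\le J$, a head with scores $\mathrm{fst}_i\,y'_{\alpha,j}$ and values $2\,\mathrm{fst}_i$ writes into $w_\alpha$. Let $N\ge2$ be the context length. At position $0$, the result is $2$, $2/N$ or $0$, according as $\xi_\alpha^{(t)}$ is positive, zero or negative. The MLP overwrites $b_\alpha$ with $\sigma(w_\alpha-u)$ and clears $w_\alpha$. At position $0$ we now have $b=\beta^{(t)}$.

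**Writing to the tape (iteration $t+3$).** A head copies $b$ from position $0$ into $b'$ at every position. For each $\beta\in\{0,1\}^J$, treated as a tape symbol, the MLP has the neuron
$$\sigma\Big(\mathrm{lst}-\sum_{\alpha:\,\beta_\alpha=1}(u-b'_\alpha)-\sum_{\alpha:\,\beta_\alpha=0}b'_\alpha\Big),$$
which is subtracted from $v_\square$ and added to $v_\beta$. This neuron equals one at the last position if $b'=\beta$, and it is zero otherwise. The MLP also clears $b'$.

**Correctness and cost.** During iteration $j\ge1$, the last position is cell $j$, which is still blank. The machine then scans a cell at most $j-1$. Each cell $j\ge1$ is therefore written once by the pipeline, before the machine scans it, and cell $t+3$ receives $\beta^{(t)}$.

The machine thus runs as if its tape initially held $\vdash$, two irrelevant symbols, and then $\beta^{(0)}\beta^{(1)}\cdots$. Using a second track as workspace, it recovers $s_1$ and $s_2$, computes $\varphi(s_1,s_2)$, emits the result, and halts.

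Every weight of the two original networks is used once. The remaining weights depend only on $\varphi$ and $\Sigma$. The total cost is therefore $\nu(s_1)+\nu(s_2)+O_\varphi(1)$. ∎
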